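# Limits of Dobrushin-Type Error Bounds for Loopy Belief Propagation with Higher-Order Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For pair potentials, Taga and Mase bounded the error of a belief of loopy belief propagation (LBP) by a row sum of Dobrushin's interdependence matrix, and they suggested that the bound extends to higher-order potentials. We show that it does not, and that a better choice of factors cannot repair it. For $n$ divisible by 3 and $3\le r<2n/9$, we construct three-body potentials on $n$ binary variables, with arbitrarily small Dobrushin constant, for which every LBP fixed point of every factorization into factors of at most $r$ variables has an error of almost $1/r$ or more at some site. The number of factors only has to be bounded in advance. The constant $1/r$ is optimal. We also obtain lower bounds for global minimizers of Kikuchi free energies with regions of linear size. On the other hand, the suggested bound is true for binary potentials of any order if LBP is run on the Walsh expansion and a logarithmic version of the Dobrushin constant is at most $1/6$.

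## 1 Introduction

Belief propagation computes the marginal probabilities of a network without loops by passing messages along its edges [9]. The same updates can be run on any factor graph [6]. They are then called loopy belief propagation (LBP), and their outputs, the beliefs, are only approximations.

Weiss [20] described LBP by means of the computation tree, and Tatikonda and Jordan [18] studied the Gibbs measures on that tree. Tatikonda [17] obtained an error bound in terms of Dobrushin's interdependence matrix and the girth. For pair potentials, Taga and Mase [15] proved that the error of a convergent belief at a site $i$ is at most the row sum $c_i$ of this matrix, whatever the rest of the network is. They ended their paper by suggesting that this result carries over to higher-order potentials, for which they constructed computation trees in [16].

Such an extension would be useful because $c_i$ depends on the distribution alone. The later error bounds of Ihler [5] and of Mooij and Kappen [8] are computed from the individual factors, as is the convergence condition of [7]. They take no account of cancellation between overlapping factors.

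The proof in [15] uses the fact that the root of the computation tree has the same conditional probabilities as the original site; see also [11]. This can fail when two factors share two sites, since a neighbor of the root then has several copies. A distribution has many factorizations, however. One may hope to recover the bound by moving terms between factors, or by merging factors into larger ones. Heinemann and Globerson [4] and Pitkow *et al.* [10] asked which marginals LBP can reproduce when the distribution given to it is altered. Our question is different: the distribution stays fixed, and only its factorization varies.

In this paper, we determine the worst-case answer for positive binary distributions with three-body potentials. Suppose that the factor graph is fixed first, with factors of at most $r\ge3$ variables, and that the factors and the fixed point are then chosen in the best possible way for each distribution. If the number of sites is a multiple of 3 larger than $9r/2$, the best achievable worst-case error is exactly $1/r$, however small the Dobrushin constant is required to be. Similar constructions apply to global minimizers of Kikuchi free energies, where seven-body potentials give a single-site error close to 1. We also prove the bound of Taga and Mase for binary potentials of any order, for one explicit factorization, when the influences are small on the scale of log odds.

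Sect. 2 describes LBP and its fixed points. Sect. 3 constructs the potentials, and Sect. 4 proves the lower bounds and the matching upper bound. Sect. 5 treats weak potentials. Sect. 6 gives examples, and Sect. 7 closes with some remarks.

## 2 LBP Algorithm and Factorizations

Let $V$ be a set of $n$ sites. Throughout, $p$ is a positive probability function on $\{0,1\}^V$, and $p_i$ is its marginal at $i$. We write $p(f)$ for the expectation of $f$. The all-zero configuration of any set of sites is denoted by $0$, the $i$-th unit vector by $e_i$, and $|x|=\sum_ix_i$. The *order* of $p$ is the degree of $\log p$ as a multilinear polynomial.

A *factor graph* $G$ is a finite family of non-empty sets $S_a\subset V$, called scopes. The same scope may occur several times. The *width* of $G$ is $\max_a|S_a|$. We write $a\ni i$ for $i\in S_a$, and $d_i$ for the number of such $a$. A *factorization* of $p$ on $G$ is a representation

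$$p(x)\propto\prod_{i\in V}\phi_i(x_i)\prod_a\phi_a(x_{S_a})$$

by positive functions. LBP updates positive messages in parallel by the rule

$$m^{\rm new}_{a\to i}(x_i)\propto\sum_{x_{S_a\setminus i}}\phi_a(x_{S_a})\prod_{j\in S_a\setminus i}\Big(\phi_j(x_j)\prod_{a'\ni j,\ a'\ne a}m_{a'\to j}(x_j)\Big).$$

Unless stated otherwise, the initial messages are constant. A fixed point always exists, by Brouwer's theorem. Its *beliefs* are the probability functions

$$b_i\propto\phi_i\prod_{a\ni i}m_{a\to i},\qquad b_a\propto\phi_a\prod_{j\in S_a}\frac{b_j}{m_{a\to j}} .$$

The *error* at $i$ is $|p_i-b_i|\equiv|p_i(1)-b_i(1)|$.

We use the reparameterization property of Wainwright, Jaakkola and Willsky [19] in the following form.

**Proposition 1.** *The beliefs of a fixed point have these two properties:*

1. *$b_a$ has the marginal $b_i$ at each $i\in S_a$;*
2. *$p\propto\prod_ib_i^{1-d_i}\prod_ab_a$.*

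*Conversely, if positive probability functions $b_i,b_a$ have these properties, then $p$ has a factorization on $G$ for which LBP converges with these beliefs.*

*Proof.* By the fixed point equation, the marginal of $b_a$ at $i$ is proportional to $(b_i/m_{a\to i})\,m_{a\to i}=b_i$. In the product of property 2 all the messages cancel. For the converse, take $\phi_i=b_i$ and $\phi_a=b_a/\prod_{j\in S_a}b_j$. This is a factorization of $p$ by property 2. By property 1, the constant messages form a fixed point. □

## 3 Dobrushin's Condition and Local Expectations for Monotone Potentials

Let $\gamma_i(\cdot\mid x)$ be the conditional distribution of site $i$ under $p$, given the other sites. *Dobrushin's interdependence matrix* [2] has the entries

$$C_{ij}=\max\{|\gamma_i(1\mid x)-\gamma_i(1\mid x')| : x\text{ and }x'\text{ differ only at }j\}.$$

Put $c_i=\sum_jC_{ij}$ and $c(p)=\max_ic_i$. We call $c(p)$ the *Dobrushin constant*; Dobrushin's condition is $c(p)<1$. The bound proved in [15] for pair potentials is

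$$|p_i-b_i|\le c_i. \tag{1}$$

Our counterexamples have the form

$$p\propto e^{-E},\qquad E(x)=M|x|+KF(x),\qquad M=\log(n/\varepsilon), \tag{2}$$

where $0<\varepsilon<1/2$ and $K>0$.

**Proposition 2.** *If $F$ is non-decreasing in each variable, then $c(p)\le\varepsilon$ and $\sum_ip_i(1)\le\varepsilon$ for every $K$.*

*Proof.* Changing $x_i$ from 0 to 1 raises $E$ by at least $M$. Hence $0<\gamma_i(1\mid x)\le\varepsilon/n$ for all $x$. So $C_{ij}\le\varepsilon/n$ and $p_i(1)\le\varepsilon/n$. □

An *$r$-local expectation* is a linear functional $\tau$ on the real functions on $\{0,1\}^V$ such that $\tau(1)=1$, and $\tau(f)\ge0$ whenever $f\ge0$ depends on at most $r$ sites. These are the solutions of the Sherali–Adams relaxation [14]; the terminology follows [1]. On the functions of any given $r$ sites, $\tau$ is the expectation for a probability distribution. It follows that a product of $r$-local expectations on disjoint sets of sites is again $r$-local.

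We need a monotone potential that costs nothing for a single occupied site and yet has a negative local expectation. Let $n$ be divisible by 3, divide $V$ into three equal groups, and let $w_k$ be the sum of the variables in the $k$-th group. Define

$$F=\sum_{k\ne l}w_k^2w_l-\sum_{k<l}w_kw_l-2w_1w_2w_3, \tag{3}$$

where the first sum has six terms.

**Proposition 3.** *The cubic function (3) is non-decreasing in each variable, and $F(0)=F(e_i)=0$ for all $i$. If $3\le r<2n/9$, there is an $r$-local expectation $\tau$ with*

$$\tau(F)=-\kappa,\qquad\kappa=\rho^2(2\rho-3)>0,\qquad\rho=\frac n{3r}.$$

*Proof.* Every term of (3) involves at least two groups, so $F(0)=F(e_i)=0$. Raising $w_1$ by one changes $F$ by

$$2w_1(w_2+w_3)+(w_2-w_3)^2\ge0,$$

and the other groups are symmetric.

On the multilinear polynomials of the $k$-th group, define $\tau_k(1)=1$, $\tau_k(x_i)=1/r$, and $\tau_k=0$ on all monomials of higher degree. Let $S$ be a set of at most $r$ sites of this group. On functions of $x_S$, the functional $\tau_k$ is the expectation for the distribution with mass $1/r$ at each unit vector and mass $1-|S|/r$ at $0$. So $\tau=\tau_1\otimes\tau_2\otimes\tau_3$ is $r$-local.

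Since $x_i^2=x_i$, we have $\tau_k(w_k^2)=\tau_k(w_k)=\rho$. Therefore $\tau(F)=6\rho^2-3\rho^2-2\rho^3$. The condition $r<2n/9$ means that $\rho>3/2$. □

## 4 Marginal Probabilities and Beliefs for the Best Factorization

The idea of the lower bound is as follows. If all beliefs gave appreciable weight to $0$, they would express $E$ as a sum of local terms with lower bounds independent of $K$. This is incompatible with $\tau(F)<0$.

**Theorem 1.** *Let $n$ be divisible by 3, let $3\le r<2n/9$, $N\ge1$ and $0<\varepsilon<1/2$. There is a distribution $p$ of order 3 with $c(p)\le\varepsilon$ and $p(0)\ge1-\varepsilon$ that has the following property. For every factor graph of width at most $r$ with at most $N$ scopes, every factorization of $p$ on it, and every LBP fixed point, some factor $a$ satisfies $b_a(0)<\varepsilon$. Moreover,*

$$\max_i|p_i-b_i|>\frac{1-2\varepsilon}r .$$

With $N=2^n$, a single distribution serves for all factor graphs of width at most $r$ with distinct scopes.

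*Proof.* Define $p$ by (2) and (3). Put $\lambda=\log(1/\varepsilon)$, and choose $K$ so that

$$K\kappa>Mn+N\lambda+nN(M+N\lambda). \tag{4}$$

Propositions 2 and 3 give $c(p)\le\varepsilon$ and $p(0)\ge1-\varepsilon$. Every site occurs in a cubic term of $E$, so $1\le d_i\le N$ in any factorization under consideration.

Suppose that a fixed point has $b_a(0)\ge\varepsilon$ for all $a$. Define

$$E_a(x)=\log\frac{b_a(0)}{b_a(x_{S_a})},\qquad t_i=\log\frac{b_i(0)}{b_i(1)} .$$

Since $E(0)=0$, Proposition 1 gives

$$E(x)=\sum_aE_a(x)-\sum_i(d_i-1)t_ix_i,\qquad E_a\ge-\lambda. \tag{5}$$

We first bound $t_i$. If $i\notin S_a$, then $E_a(e_i)=0$. If $i\in S_a$, then $b_a(e_i)\le b_i(1)$, and so

$$E_a(e_i)\ge\log\frac\varepsilon{b_i(1)}\ge t_i-\lambda .$$

Evaluating (5) at $e_i$ and using $F(e_i)=0$, we obtain

$$M\ge d_i(t_i-\lambda)-(d_i-1)t_i=t_i-d_i\lambda .$$

Hence $t_i\le M+N\lambda$, a bound that does not involve $K$.

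Now apply the functional $\tau$ of Proposition 3 to (5). Each $E_a+\lambda$ is a non-negative function of at most $r$ sites, and $0\le\tau(x_i)\le1$. Therefore

$$Mn-K\kappa\ge\tau(E)\ge-N\lambda-nN(M+N\lambda),$$

contrary to (4).

Thus $b_a(0)<\varepsilon$ for some $a$. The union bound gives $\sum_{i\in S_a}b_i(1)>1-\varepsilon$, whereas $\sum_{i\in S_a}p_i(1)\le\varepsilon$. Since $|S_a|\le r$, the last assertion follows. □

The constant $1/r$ cannot be increased. The reason is that two factors on the same scope can steer the beliefs while their product remains prescribed.

**Proposition 4.** *Let $r\ge3$, let $\beta\in(1/r,1-1/r)^r$, and let $g$ be a positive function on $\{0,1\}^r$. There are positive probability functions $b,b'$ on $\{0,1\}^r$, both with mean $\beta$, such that $bb'\propto g$.*

*Proof.* Let $\mathcal E$ and $\mathcal O$ be the sets of vectors with even and odd $|x|$. The point $(1/r,\dots,1/r)$ is the average of the unit vectors. It is also the midpoint of $0$ and the average of the vectors with $|x|=2$. So it lies in the convex hulls of both $\mathcal E$ and $\mathcal O$.

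Flipping a coordinate exchanges $\mathcal E$ and $\mathcal O$. Hence both hulls contain all vertices of the cube $[1/r,1-1/r]^r$, and $\beta$ is an interior point of both. Consequently $\mathcal E$ and $\mathcal O$ each span $\mathbb R^r$ affinely, and they carry strictly positive distributions $\nu$ and $\nu'$ with mean $\beta$.

For $u\in(0,\infty)^{\mathcal E}$, $v\in(0,\infty)^{\mathcal O}$ and $t\in\mathbb R$, put

$$(b,b')=(u,\ tg/u)\ \text{ on }\mathcal E,\qquad(b,b')=(tg/v,\ v)\ \text{ on }\mathcal O .$$

Then $bb'=tg$. Consider the $2(r+1)$ equations

$$\sum_xb(x)(1,x)=(1,\beta),\qquad\sum_xb'(x)(1,x)=(1,\beta).$$

They hold at $(u,v,t)=(\nu,\nu',0)$. At $t=0$, their left sides form a surjective linear map of $(u,v)$, by the spanning property. The implicit function theorem gives a solution with $u,v>0$ for every sufficiently small $t>0$. □

**Theorem 2.** *Let $3\le r\le n$, and let $B_1,\dots,B_k$ be sets of $r$ sites that cover $V$. Given a factor graph $G$, let $G^+$ be obtained by adding each $B_l$ twice as a scope. Every $p$ that has a factorization on $G$ has one on $G^+$ for which LBP converges and $|p_i-b_i|<1/r$ for all $i$.*

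*Proof.* Since $0<p_i(1)<1$, we can choose $\beta_i\in(1/r,1-1/r)$ with $|\beta_i-p_i(1)|<1/r$. Define $b_i$ by $b_i(1)=\beta_i$.

Take a factorization of $p$ on $G$. For each of its factors, the function

$$\xi\mapsto\log\sum_{x_{S_a}}\phi_a(x_{S_a})\exp\Big(\sum_{j\in S_a}\xi_j(x_j-\beta_j)\Big)$$

tends to infinity with $\xi$, because each $\beta_j\in(0,1)$. At a minimum its gradient vanishes. There the probability function $b_a\propto\phi_a\exp(\sum_j\xi_jx_j)$ has the marginals $b_j$.

Let $d_i^+$ be the degrees in $G^+$. The ratio of $p$ to $\prod_ib_i^{1-d_i^+}\prod_{a\in G}b_a$ is a product of positive one-site functions. It can therefore be written as $\prod_lg_l(x_{B_l})$. For the two copies of $B_l$, take the beliefs given by Proposition 4 with $g=g_l$. Both properties of Proposition 1 now hold on $G^+$, and its converse part gives the factorization. □

Let $e(G,p)$ be the infimum of $\max_i|p_i-b_i|$ over all factorizations of $p$ on $G$ and all their fixed points. Put $e(G,p)=\infty$ if there is no such factorization.

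**Corollary 1.** *Let $r\ge3$, let $n>9r/2$ be divisible by 3, and let $c>0$. Then*

$$\inf_G\ \sup_p\ e(G,p)=\frac1r,$$

*where $G$ ranges over the factor graphs of width at most $r$, and $p$ over the distributions of order at most 3 with $c(p)\le c$.*

*Proof.* For the lower bound, apply Theorem 1 with $N$ equal to the number of scopes of $G$, and let $\varepsilon\to0$. For the upper bound, apply Theorem 2 to the factor graph of all triples. □

The beliefs of LBP have to agree only on single sites. Kikuchi's method [23] requires agreement on whole intersections, and we next show that its optimum is also inaccurate.

A *region family* for $p\propto e^{-E}$ is a family $\mathcal R$ of subsets covering $V$ such that $E=\sum_{R\in\mathcal R}E_R(x_R)$ for some functions $E_R$. Its width is $\max|R|$. Let $\mathbb L$ be the set of families $b=(b_R)$ of probability functions such that $b_R$ and $b_{R'}$ always have the same marginal on $R\cap R'$. For $f=\sum_Rf_R(x_R)$, put $b(f)=\sum_Rb_R(f_R)$. Expansion into monomials shows that this does not depend on the decomposition of $f$.

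We consider free energies

$$b(E)-\mathcal H(b),\qquad b\in\mathbb L,\qquad|\mathcal H|\le D. \tag{6}$$

For Kikuchi's method, $\mathcal H$ is a linear combination of entropies whose coefficients are determined by $\mathcal R$. For given $n$, one constant $D$ serves for all of these. A global minimizer $b$ of (6) satisfies

$$b(E)\le\Lambda+2D,\qquad\Lambda\equiv\min_{b'\in\mathbb L}b'(E). \tag{7}$$

This is the familiar connection between low temperature and linear programming; cf. [21].

We shall quote the following result of Grigoriev [3] and Schoenebeck [13] on random parity equations. *For each $\eta>0$ there is $\delta_0>0$ such that, for all large $q$, there are functions $\chi_1,\dots,\chi_L$ on $\{0,1\}^q$, each of the form $\pm(-1)^{y_i+y_j+y_k}$ with distinct $i,j,k$, with two properties. Their average $Q$ is at most $\eta$ everywhere, and some $\lfloor\delta_0q\rfloor$-local expectation $\tau_0$ has $\tau_0(\chi_l)=1$ for all $l$.*

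**Theorem 3.** *Let $0<\varepsilon<1/2$ and $D>0$.*

*(a) Let $n$ be divisible by 3 and $3\le r<2n/9$. There is a distribution $p$ of order 3 with $c(p)\le\varepsilon$ and $p(0)\ge1-\varepsilon$ such that, for every region family of width at most $r$, every global minimizer of a free energy (6) has $b_R(0)<\varepsilon$ for some region $R$.*

*(b) There is $\delta>0$, depending only on $\varepsilon$, with the following property. For every large odd $n$ there are a distribution $p$ of order 7 with $c(p)\le\varepsilon$ and a site $o$ such that, for every region family of width at most $\delta n$, every global minimizer of a free energy (6) has $|p_o-b_o|\ge1-2\varepsilon$.*

*Proof.* (a) Define $p$ by (2) and (3), with $K\kappa>Mn+2D/\varepsilon$. The functional $\tau$ of Proposition 3 gives an element of $\mathbb L$, so $\Lambda\le Mn-K\kappa<-2D/\varepsilon$.

Suppose that a minimizer has $b_R(0)\ge\varepsilon$ for all $R$. Remove the mass $\varepsilon$ at $0$ from each $b_R$ and normalize. The resulting family $b'$ lies in $\mathbb L$. Since $E(0)=0$,

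$$b(E)=(1-\varepsilon)b'(E)\ge(1-\varepsilon)\Lambda>\Lambda+2D,$$

contrary to (7).

(b) Apply the quoted result with $\eta=\varepsilon/26$. Put $\delta=\delta_0/3$ and $n=2q+1$, and write $x=(x_o,y,z)$ with $y,z\in\{0,1\}^q$. Flipping all variables changes the sign of $Q$, so $|Q|\le\eta$. Let $\omega_j$ be the fraction of the functions $\chi_l$ that involve $y_j$. Then $\sum_j\omega_j=3$. Define

$$\Gamma(y,z)=\eta^2-Q(y)Q(z)+2\eta\sum_j\omega_j(y_j+z_j).$$

Flipping $y_j$ or $z_j$ changes $Q(y)Q(z)$ by at most $2\eta\omega_j$. So $\Gamma$ is non-decreasing, and it is also non-negative. Proposition 2 therefore applies to (2) with $F=x_o\Gamma$. We take $K=2(Mn+2D)/\varepsilon$.

The product of the point mass at $x_o=1$ and two copies of $\tau_0$ gives an element of $\mathbb L$. Hence

$$\Lambda\le Mn+K(\eta^2-1+12\eta)\le Mn-K(1-\varepsilon/2).$$

Two functions $\chi_l$ on the same triple have the same sign, since $\tau_0$ takes the value 1 on both. Thus the terms of degree 7 in $E$ do not cancel, and the sites of each $x_o\chi_l(y)\chi_{l'}(z)$ lie in a common region. The expectation of this function under $b$ is at most $b_o(1)$. All remaining terms of $E$ are non-negative functions of sites in a common region. It follows that $b(E)\ge-Kb_o(1)$.

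By (7), we obtain

$$b_o(1)\ge1-\frac\varepsilon2-\frac{Mn+2D}K=1-\varepsilon,$$

whereas $p_o(1)\le\varepsilon$. □

## 5 An Error Bound for Weak Potentials of Any Order

In the distributions above, a change at one site hardly moves the conditional probabilities, but it can move the conditional log odds a great deal. We now show that (1) can be recovered when the latter influences are small as well.

We use the spins $s_i=2x_i-1$. A *parity factorization* has the factors

$$\phi_i=\exp(\theta_is_i),\qquad\phi_a=\exp\Big(J_a\prod_{j\in S_a}s_j\Big),\qquad J_a\ne0,\quad k_a\equiv|S_a|-1\ge1 .$$

Each $p$ has exactly one parity factorization with distinct scopes. It is given by the Walsh expansion of $\log p$, and we call it the *Walsh factorization*. The conditional mean of $s_i$ given the other spins is $\tanh h_i(s)$, where

$$h_i(s)=\theta_i+\sum_{a\ni i}J_a\prod_{j\in S_a\setminus i}s_j .$$

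Regard $h_i$ as a multilinear polynomial on $[-1,1]^V$, and put

$$h_{ij}=\frac{\partial h_i}{\partial s_j},\qquad\alpha_{ij}=\max|h_{ij}|,\qquad\alpha_i=\sum_j\alpha_{ij},\qquad\alpha=\max_i\alpha_i .$$

Multilinear polynomials attain their extrema at vertices. So $4\alpha_{ij}$ is the largest change of the conditional log odds of site $i$ that a flip of site $j$ can cause. Like $C_{ij}$, it depends only on $p$. We also put

$$\sigma_i^2=\sum_{a\ni i}k_a^2J_a^2 .$$

Write the messages as $m_{a\to i}\propto\exp(u_{a\to i}s_i)$, and define

$$H_j=\theta_j+\sum_{a\ni j}u_{a\to j},\qquad\mu_j=\tanh H_j,\qquad\mu_{j\to a}=\tanh(H_j-u_{a\to j}).$$

At a fixed point, $\mu_j$ is the mean of $s_j$ under $b_j$. The update rule becomes

$$u^{\rm new}_{a\to i}=f_a\Big(\prod_{j\in S_a\setminus i}\mu_{j\to a}\Big),\qquad f_a(z)=\operatorname{artanh}(z\tanh J_a). \tag{8}$$

After one update, the messages lie in the box $\mathcal B=\{u:|u_{a\to i}|\le|J_a|\text{ for all }a\ni i\}$.

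The next proposition is a quantitative form of the usual comparison of LBP with the mean field equations.

**Proposition 5.** *At every fixed point of every parity factorization,*

$$|H_i-h_i(\mu)|\le\tfrac32\sigma_i^2\qquad\text{and}\qquad|p_i-b_i|\le c_i+\tfrac34\sigma_i^2 .$$

*Proof.* For $J_a>0$ and $0\le z\le1$, convexity gives $z\tanh J_a\le f_a(z)\le J_az$. By symmetry, for either sign of $J_a$ and all $|z|\le1$,

$$|f_a(z)-J_az|\le|J_a|-\tanh|J_a|\le J_a^2/2 .$$

Since $|\mu_{j\to a}-\mu_j|\le|J_a|$, we obtain

$$\Big|u_{a\to i}-J_a\prod_{j\in S_a\setminus i}\mu_j\Big|\le\big(\tfrac12+k_a\big)J_a^2\le\tfrac32k_a^2J_a^2 .$$

Summing over $a\ni i$ proves the first inequality.

Both $\tanh h_i(\mu)$ and $p(s_i)=p(\tanh h_i)$ lie between the extreme values of $\tanh h_i$. Changing one spin at a time shows that these values differ by at most $2c_i$. The second inequality follows from $|p_i-b_i|=\frac12|p(s_i)-\mu_i|$. □

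For convergence we use the contraction method, as Mooij and Kappen [7] do. Our norm measures the sum of the messages entering a site separately from the individual messages, which preserves the cancellation between factors.

**Theorem 4.** *Let $p$ have any order, and suppose that $\alpha\le1/3$. Then LBP on the Walsh factorization converges to a unique fixed point from all positive initial messages, and*

$$|p_i-b_i|\le\tfrac52\,\alpha e^{5\alpha}c_i\qquad(i\in V).$$

*In particular, if $\alpha\le1/6$, then $|p_i-b_i|\le6\alpha c_i\le c_i$.*

*Proof.* We may assume $\alpha>0$, since otherwise the sites are independent and the beliefs are exact. The function

$$\sum_js_jh_{ij}(s)=\sum_{a\ni i}k_aJ_a\prod_{j\in S_a\setminus i}s_j$$

is bounded in absolute value by $\alpha_i$. The scopes are distinct, so Parseval's identity gives

$$\sigma_i\le\alpha_i,\qquad k_a|J_a|\le\alpha. \tag{9}$$

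*Convergence.* For a vector $v=(v_{a\to j})$, put $\bar v_j=\sum_{a\ni j}v_{a\to j}$ and

$$\|v\|=\max\Big\{\max_j|\bar v_j|,\ \max_{a\ni j}\frac{\alpha|v_{a\to j}|}{k_a|J_a|}\Big\}.$$

At a point of $\mathcal B$, the derivative of (8) in the direction $v$ is

$$v'_{a\to i}=\sum_{j\in S_a\setminus i}g_{aij}(\bar v_j-v_{a\to j}),\qquad g_{aij}=f_a'(z)(1-\mu_{j\to a}^2)\prod_{l\in S_a\setminus\{i,j\}}\mu_{l\to a},$$

where $z$ is the product in (8).

Put $t=\tanh J_a$. Then $f_a'(z)=t/(1-t^2z^2)$ and $1-\mu_{j\to a}^2\le1-t^2z^2$. It follows that $|g_{aij}|\le|J_a|$, and that

$$|f_a'(z)-J_a|\,(1-\mu_{j\to a}^2)\le|(t-J_a)+J_at^2z^2|\le|J_a|^3 .$$

The last step holds because the two terms have opposite signs and each has absolute value at most $|J_a|^3$.

Let $\hat g_{aij}=J_a(1-\mu_j^2)\prod_{l\in S_a\setminus\{i,j\}}\mu_l$. The functions $\tanh$ and $1-\tanh^2$ are bounded by 1 and are 1-Lipschitz. Hence

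$$|g_{aij}-\hat g_{aij}|\le|J_a|^3+k_aJ_a^2\le(1+\alpha)k_aJ_a^2 .$$

The main terms can be summed before absolute values are taken:

$$\Big|\sum_{a\ni i,j}\hat g_{aij}\Big|=(1-\mu_j^2)|h_{ij}(\mu)|\le\alpha_{ij}.$$

Now let $\|v\|\le1$, so that $|\bar v_j|\le1$ and $|v_{a\to j}|\le k_a|J_a|/\alpha\le1$. Then $\alpha|v'_{a\to i}|/(k_a|J_a|)\le2\alpha$. Splitting $\bar v_i'$ into the sums of $\hat g_{aij}\bar v_j$, of $(g_{aij}-\hat g_{aij})\bar v_j$ and of $-g_{aij}v_{a\to j}$, we also get

$$|\bar v_i'|\le\alpha_i+(1+\alpha)\sigma_i^2+\frac{\sigma_i^2}\alpha\le2\alpha+\alpha^2+\alpha^3\le\frac{22}{27}.$$

So the update is a contraction of the convex set $\mathcal B$. This proves convergence and uniqueness.

*Accuracy.* The range of $h_j$ on $[-1,1]^V$ is an interval of length at most $2\alpha_j$. By Proposition 5 and (9), $H_j$ is within $\frac32\alpha_j^2\le\alpha/2$ of it. Thus the range and $H_j$ lie in a closed interval $I_j$ of length at most $\frac52\alpha$. In particular, $|\tanh h_j(s)-\mu_j|\le\frac52\alpha$ for all $s$.

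Order the sites. By multilinearity,

$$h_i(s)-h_i(\mu)=\sum_j(s_j-\mu_j)\,h_{ij}(s_{<j},\mu_{>j}).$$

The last factor does not depend on $s_j$. When we take the expectation of the $j$-th term under $p$, we may therefore replace $s_j$ by $\tanh h_j(s)$. This gives $|p(h_i)-h_i(\mu)|\le\frac52\alpha\alpha_i$, and so

$$|p(h_i)-H_i|\le4\alpha\alpha_i .$$

Let $W$ be the maximum of $\tanh'$ on $I_i$. On that interval $|\tanh''|\le2W$, and the variance of $h_i$ is at most $\alpha_i^2$. Taylor's formula at $p(h_i)$ yields

$$|p(s_i)-\mu_i|\le|p(\tanh h_i)-\tanh p(h_i)|+W|p(h_i)-H_i|\le W\alpha_i^2+4W\alpha\alpha_i\le5W\alpha\alpha_i .$$

Finally, $\log\tanh'$ is 2-Lipschitz, so $\tanh'\ge We^{-5\alpha}$ on $I_i$. The mean value theorem gives $C_{ij}\ge We^{-5\alpha}\alpha_{ij}$. Hence $W\alpha_i\le e^{5\alpha}c_i$, and the error bound follows. The last assertion holds because $\frac52e^{5/6}<6$. □

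## 6 Examples

**A counterexample on 15 sites.** In Theorem 1, take $n=15$, $r=3$, $\varepsilon=0.01$ and $N=575$. This value of $N$ covers all factor graphs of width at most 3 with distinct scopes. The resulting distribution has $c_i\le0.01$ at every site, while every fixed point of every such factorization has an error larger than $0.32$ at some site. Fixed points exist, so by Proposition 1 there is such a factorization for which LBP converges. Thus (1) fails for convergent beliefs of three-body potentials.

**The order of the bound in Theorem 4.** Let $p\propto\exp(Js_2s_3+Js_1s_2s_3)$ with $0<J\le1/9$. Then $\alpha=3J$ and $c_1=2\tanh J$. The fixed point of the Walsh factorization is $u=0$, while $p(s_1)=\tanh^2J$. Therefore

$$|p_1-b_1|=\tfrac14c_1\tanh(\alpha/3).$$

The bound of order $\alpha c_i$ is optimal up to a constant factor.

**Cancellation between factors.** For even $n$, let

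$$p(x)\propto\exp\Big(\frac1{6n}(-1)^{x_1x_2+x_3x_4+\dots+x_{n-1}x_n}\Big).$$

Here $\alpha_{ij}\le1/(6n)$, so Theorem 4 gives convergence and the bound (1). Every Walsh coefficient of the exponent has the absolute value $J=2^{-n/2}/(6n)$. The convergence condition of [7] for general factor graphs requires a certain non-negative matrix to have spectral radius below 1. For this factorization, each row of that matrix has at least $2^{n-1}-2$ entries equal to $\tanh J$. Its spectral radius therefore grows exponentially with $n$.

## 7 Conclusion and Remarks

The error bound of Taga and Mase does not extend from pair potentials to three-body potentials. Under the conditions of Corollary 1, the best factorization of width $r$ has worst-case error exactly $1/r$, and a small Dobrushin constant does not lower this value. For binary potentials of any order, the bound does hold for the Walsh factorization when $\alpha\le1/6$.

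We add four remarks on the scope of these results. First, if scopes may be repeated, the bound on their number in Theorem 1 is necessary. Splitting every Walsh factor into $L$ equal parts divides $\sigma_i^2$ by $L$, so Proposition 5 gives

$$|p_i-b_i|\le c_i+\frac{3\alpha_i^2}{4L}.$$

The splitting of factors and its relation to the mean field limit are known [12, 22]. Theorem 1 shows that the amount of splitting needed cannot be bounded in terms of $n$ and $c(p)$ alone.

Second, Theorem 2 is an existence statement whose purpose is to show that $1/r$ is optimal. Its factorization is built from the true marginals, and we make no claim that the fixed point is stable.

Third, Theorem 1 covers all fixed points, so it also applies to the limits of damped or sequential updates. Theorem 3 concerns global minimizers only, and it leaves open whether another stationary point of the Kikuchi free energy is accurate.

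Last, we have not optimized the constants $2/9$, $1/3$ and $1/6$. We do not know whether LBP on the Walsh factorization converges whenever $\alpha<1$, as it does for pair potentials [7].
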